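\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Rel}{\mathrm{Rel}}

\title{The Cost of Ironing Without Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ironing finds the best deterministic menu, but when the monotonicity constraint binds, a menu of lotteries can do better. I determine how much better in the standard model of monopoly pricing, with one-dimensional types, quasi-linear single-crossing utility and type-independent costs. If the solution to the relaxed problem has at most $m$ peaks, lotteries multiply profit by at most $m$. This factor is sharp even for quasi-concave virtual values. With concave virtual values, the worst-case factor is of order $\sqrt m$. With a fixed number $n$ of nonzero allocations, it is of order $m^{1-2^{1-n}}$.
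\end{abstract}

\section{Introduction}

This paper asks how far the ironed solution of a screening problem can be from the optimal mechanism. In the model of \cite{mussa} and \cite{maskin}, a deterministic allocation rule is implementable exactly when it is non-decreasing. The ironing methods of \cite{myerson}, \cite{toikka} and \cite{augias} maximize expected virtual value under this constraint. \cite{tokarski} shows that with quasi-concave virtual values one can instead truncate the solution to the relaxed problem, using one parameter for each of its monotone pieces.

Monotonicity, however, is not the right constraint for a seller who can offer lotteries. Single-crossing over allocations does not imply single-crossing over lotteries, because types may differ in their attitudes to risk. \cite{strausz} shows that lotteries are useless when the best deterministic mechanism has no bunching, and that they can be strictly better when it does. The restriction to deterministic menus is therefore in doubt in the very problems that call for ironing.

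I find the worst-case cost of this restriction for a profit-maximizing seller whose costs do not depend on the agent's type. Let $\Det$, $\Opt$ and $\Rel$ be the values of the best deterministic mechanism, the best mechanism and the relaxed problem. As Tokarski's analysis suggests, I measure the irregularity of a problem by how often the relaxed solution changes direction. If it has at most $m$ peaks, the results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Class of problems & Supremum of $\Opt/\Det$ & \\
\hline
Arbitrary, or quasi-concave, virtual values & exactly $m$ & Theorem \ref{th:1}\\
Concave virtual values & $\Theta(\sqrt m)$ & Theorem \ref{th:2}\\
$n$ nonzero allocations, $n$ fixed & $\Theta(m^{1-2^{1-n}})$ & Theorem \ref{th:3}\\
\hline
\end{tabular}
\end{center}
Thus one dip in the relaxed solution is enough for lotteries to almost double profit. Concavity can be weakened to quasi-concavity when looking for the best deterministic menu, but the two assumptions give different guarantees on how good that menu is. With one, two, three and four allocations for sale, the worst-case gains are of order $1$, $m^{1/2}$, $m^{3/4}$ and $m^{7/8}$.

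The last two upper bounds come from inequalities that do not involve $m$. For instance, concave virtual values always satisfy
\[
\Opt\le 5\sqrt{\Det\cdot\Rel}.
\]
To prove them, I restrict an arbitrary convex menu of lotteries to a grid. Every type's choice then moves by at most one grid step, at a cost controlled by $\Rel$. The restricted menu is a union of simpler menus, whose profits are ultimately controlled by $\Det$.

Earlier work on one-dimensional screening asks whether lotteries help, rather than by how much. \cite{maskin}, \cite{hellwig} and \cite{yang} give conditions on preferences under which they do not; see also the discussion in \cite{augias}. \cite{gauthier} characterize when local randomization helps, and \cite{li} study the question for sequential screening. With multidimensional types, \cite{briest} and \cite{hart} show that the gain from lotteries is unbounded; see also \cite{psomas}. My lower bounds use their device of selling successive lotteries to types on rapidly growing scales. That device is enough to make the gain unbounded here too. What is new, to my knowledge, are the upper bounds and the constructions that match them. \cite{chawla} obtain a constant bound for ordered items when the buyer can purchase repeatedly. Here, as is usual in screening, the agent picks one option.

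The results are worst-case statements. Large gains require widely dispersed values, as I note at the end of Section \ref{sec:peaks}. The constants in Theorems \ref{th:2} and \ref{th:3} are explicit but not optimized.

\section{Problem}\label{sec:problem}

A seller faces an agent whose type $\theta$ is measured in quantiles, and so is uniform on $[0,1]$. Allocations lie in a compact set $\X\subset[0,\infty)$ containing $0$. Allocation $x$ is worth $v(x,\theta)$ to the agent and costs the seller $c(x)$. Both parties maximize expected payoffs that are quasi-linear in money. An \emph{environment} is a triple $(\X,v,c)$ satisfying the following assumption.

\begin{assumption}\label{ass:1}
Values and costs are such that:
\begin{enumerate}
\item $v$, $v_\theta$ and $c$ are continuous, $v(0,\theta)=c(0)=0$, and $v(x,1)>c(x)$ for some $x$.
\item $v_\theta(\cdot,\theta)$ is strictly increasing for every $\theta\in[0,1]$.
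\end{enumerate}
\end{assumption}

Let $s(x,\theta)=v(x,\theta)-c(x)$ be the surplus. Define the \emph{virtual value} $J$ and its tail integral $S$ by
\[
J(x,\theta)=s(x,\theta)-(1-\theta)s_\theta(x,\theta),\qquad
S(x,\theta)=\int_\theta^1J(x,\sigma)\,d\sigma=(1-\theta)s(x,\theta).
\]
I extend $s$, $J$ and $S$ to lotteries $\mu\in\Delta(\X)$ by taking expectations.

An \emph{option} is a pair $(\mu,p)$, where the markup $p$ is the payment minus the expected cost. It gives the seller $p$ and the agent $s(\mu,\theta)-p$. The \emph{null option} allocates $0$ at markup $0$. A \emph{mechanism} measurably assigns an option $(\mu_\theta,p_\theta)$ to each type, so that each type weakly prefers its own option to those of other types and to the null option. Its profit is $\int_0^1p_\theta\,d\theta$. Let $\Opt$ be the supremum of profit over all mechanisms, and $\Det$ the supremum over those with degenerate lotteries.

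By the envelope theorem \citep{milgrom}, a mechanism that gives type $0$ the utility $U_0\ge0$ has profit
\begin{equation}\label{eq:profit}
\int_0^1J(\mu_\theta,\theta)\,d\theta-U_0 .
\end{equation}
For a rule $x:[0,1]\to\X$, write $F[x]=\int_0^1J(x(\theta),\theta)\,d\theta$. As usual, $\Det$ is the supremum of $F$ over non-decreasing rules. A \emph{relaxed solution} $x_R$ selects a maximizer of $J(\cdot,\theta)$ for every $\theta$. Setting $\Rel=\int_0^1\max_xJ(x,\theta)\,d\theta$, we have
\[
0<\Det\le\Opt\le\Rel .
\]

I will use two observations repeatedly. First, the rule that gives $x$ to types above $\theta$ and $0$ to the others is non-decreasing, so
\begin{equation}\label{eq:single}
S(x,\theta)\le\Det\quad\text{for all }x,\theta.
\end{equation}
Second, $s=J+(1-\theta)s_\theta$ and $s_\theta$ increases in $x$, so
\begin{equation}\label{eq:persist}
x\ge x'\text{ and }J(x,\theta)\ge J(x',\theta)
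\quad\Longrightarrow\quad
S(x,\sigma)\ge S(x',\sigma)\text{ for all }\sigma\ge\theta .
\end{equation}

\section{Peaks of the relaxed solution}\label{sec:peaks}

I begin with a bound that puts no restriction on the shape of $J(\cdot,\theta)$.

\begin{definition}
An environment has \textbf{at most $m$ peaks} if there are a relaxed solution $x_R$ and points $0=a_1\le b_1\le a_2\le\dots\le b_m\le a_{m+1}=1$ such that $x_R$ is non-decreasing on each $(a_k,b_k)$ and non-increasing on each $(b_k,a_{k+1})$.
\end{definition}

\begin{theorem}\label{th:1}
Every environment with at most $m$ peaks satisfies
\[
\Opt\le\Rel\le m\,\Det .
\]
Conversely, for every $m\ge1$ and $\epsilon>0$ there is an environment with at most $m$ peaks, finitely many allocations and quasi-concave $J(\cdot,\theta)$ in which $\Opt\ge(m-\epsilon)\Det$.
\end{theorem}

In the worst case, then, a deterministic menu collects the virtual value of one peak, while lotteries collect almost that of all $m$.

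\paragraph{Proof of Theorem \ref{th:1}.} The upper bound follows by summing the next lemma over the peaks.

\begin{lemma}\label{lem:peak}
Let $a\le b\le a'$ with $a<a'$. If $x_R$ is non-decreasing on $(a,b)$ and non-increasing on $(b,a')$, then $\int_a^{a'}J(x_R(\theta),\theta)\,d\theta\le\Det$.
\end{lemma}

\begin{proof}
Let $z$ be the supremum of $x_R$ on $(a,b)\cup(b,a')$. It is a one-sided limit of $x_R$ at $b$, so it maximizes $J(\cdot,b)$. I claim that
\begin{equation}\label{eq:descent}
\int_b^{a'}J(x_R(\theta),\theta)\,d\theta\le S(z,b).
\end{equation}
If $b=a'$, this is \eqref{eq:persist} with $x'=0$. Otherwise take $b=t_0<\dots<t_k=a'$ and put $z_0=z$, $z_k=0$ and $z_i=x_R(t_i)$ for $0<i<k$. Then
\[
\sum_{i=0}^{k-1}\int_{t_i}^{t_{i+1}}J(z_i,\theta)\,d\theta
=S(z,b)-\sum_{i=0}^{k-1}\bigl[S(z_i,t_{i+1})-S(z_{i+1},t_{i+1})\bigr].
\]
Each bracket is non-negative by \eqref{eq:persist}, because $z_i\ge z_{i+1}$ and $z_i$ maximizes $J(\cdot,t_i)$. Since $J$ is uniformly continuous, letting the mesh go to zero gives \eqref{eq:descent}.

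Now consider the rule equal to $x_R$ on $(a,b)$, to $z$ on $[b,1]$ and to $0$ elsewhere. It is non-decreasing, so its value $\int_a^bJ(x_R(\theta),\theta)\,d\theta+S(z,b)$ is at most $\Det$.
\end{proof}

All lower bounds in the paper come from one construction. On $\X=\{0,1,\dots,n\}$, describe a lottery by its tail probabilities $q_j=\Pr(x\ge j)$. These range over
\[
Q=\{q\in\mathbb R^n:1\ge q_1\ge\dots\ge q_n\ge0\}.
\]
Given a sequence $(R^i,q^i)_{i=1}^I$ in $\mathbb R^n_+\times Q$, put $q^0=0$ and define its \emph{gaps} by
\[
g_i=\min_{0\le k<i}(q^i-q^k)\cdot R^i .
\]

\begin{definition}
The sequence is an \textbf{$m$-sequence} if all its gaps are positive and it splits into at most $m$ consecutive blocks, along each of which $R^i$ is coordinatewise non-decreasing. Its \textbf{score} is $\sum_ig_i\big/\sum_j\max_iR^i_j$.
\end{definition}

The gaps, and the prices in the next proof, are those of \citet[Proposition 7.1]{hart}. The lemma places them in a smooth single-crossing environment with a controlled number of peaks.

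\begin{lemma}\label{lem:embed}
Let $\rho$ be less than the score of an $m$-sequence. There is an environment with $\X=\{0,\dots,n\}$, zero costs and at most $m$ peaks in which every $J(\cdot,\theta)$ is monotone and $\Opt\ge\rho\,\Det$. If $n=2$ and $R^i_1-R^i_2=1$ for all $i$, every $J(\cdot,\theta)$ can also be taken concave.
\end{lemma}

\begin{proof}
Fix $\epsilon\in(0,1)$ and let $\mathbf 1=(1,\dots,1)$. Choose $\eta\in(0,\epsilon)$ so small that the points $\tilde R^i=R^i+i\eta\mathbf 1$ satisfy $(q^i-q^k)\cdot\tilde R^i>(1-\epsilon)g_i$ for all $0\le k<i$. Let $P=\frac\eta2\mathbf 1$, except in the special case at the end of the statement, where $P=(1,0)+\frac\eta2\mathbf 1$.

Form a polygonal path that starts at $P$, visits the points $\tilde R^i$ of the first block, returns to $P$, visits those of the second block, and so on. After the last block it goes straight to the origin. All coordinates strictly fall along the edge that follows a block, and strictly rise along every other edge. Parametrize the path by a smooth map $R:[0,1]\to\mathbb R^n$ that is affine near $1$ and has nonzero velocity except at the intermediate vertices. Let $0<t_1<\dots<t_I<1$ be the times at which it visits the vertices $\tilde R^i$.

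The function $u(t)=R(t)/(1-t)$ extends smoothly to $[0,1]$ and has positive coordinates. So for all large $\lambda$, every coordinate of $e^{\lambda t}u(t)$ has a positive derivative. Identify $t$ with the type $\theta=1-(1-t)e^{-\lambda t}$; this is a bijection of $[0,1]$ with positive derivative. Set $c=0$ and
\[
v(x,\theta)=e^{\lambda t}\sum_{j\le x}u_j(t).
\]
Assumption \ref{ass:1} holds, and
\[
S(x,\theta)=\sum_{j\le x}R_j(t),\qquad J(j,\theta)-J(j-1,\theta)=-R_j'(t)\,\frac{dt}{d\theta}.
\]
Hence $J(\cdot,\theta)$ is monotone. It is maximized at $0$ on rising edges and at $n$ on falling edges, so there are at most $m$ peaks. In the special case $R_1-R_2$ is non-increasing along the path, so $J(\cdot,\theta)$ is concave. A non-decreasing rule that reaches level $j$ at time $\tau_j$ (with $\tau_j=1$ if it never does) has value $\sum_jR_j(\tau_j)$. Therefore
\[
\Det\le\sum_j\max_iR^i_j+nI\epsilon .
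\]

Now offer each lottery $q^i$ at the price $p_i=(1-\epsilon)g_ie^{\lambda t_i}/(1-t_i)$. These prices increase in $i$ when $\lambda$ is large. By continuity there is a $\delta>0$, independent of $\lambda$, such that the intervals $[t_i,t_i+\delta]$ are disjoint subsets of $[0,1)$ and
\[
(q^i-q^k)\cdot u(t)>\frac{(1-\epsilon)g_i}{1-t_i}\qquad\text{for }0\le k<i\text{ and }t\in[t_i,t_i+\delta].
\]
Types in the $i$th interval thus strictly prefer option $i$ to all earlier options, including the null one. So they pay at least $p_i$. Their mass is at least $(1-t_i)e^{-\lambda t_i}(1-e^{-\lambda\delta})$, which gives
\[
\Opt\ge(1-\epsilon)(1-e^{-\lambda\delta})\sum_ig_i .
\]
It remains to take $\epsilon$ small and then $\lambda$ large.
\end{proof}

To finish the proof of Theorem \ref{th:1}, take an integer $N>m$ and let $n=N^2$. Let $e^j\in\mathbb R^n$ have ones in its first $j$ coordinates and zeros elsewhere. For $\ell=1,\dots,m$, put $\alpha_\ell=1-(m-\ell)/N$ and let block $\ell$ consist of the pairs
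\[
(R,q)=(e^j,\alpha_\ell e^j),\qquad j=N+1,\dots,n .
\]
Evaluated at $e^j$, the lottery $\alpha_\ell e^j$ beats the null lottery and the earlier lotteries of its own block by at least $\alpha_\ell$. It beats those of earlier blocks by at least $j/N\ge1$. So every gap is at least $1-m/N$, and the score is at least $m(1-1/N)(1-m/N)$. This tends to $m$ as $N\to\infty$. Monotone functions are quasi-concave, so Lemma \ref{lem:embed} completes the proof. \qed

\medskip
The environments of Lemma \ref{lem:embed} extend to the interval $[0,n]$ by linear interpolation of $v$. This preserves $x_R$, $\Opt$, and the monotonicity or concavity of $J(\cdot,\theta)$. It also preserves $\Det$, because $F[x]=\int_0^1F[\lfloor x+\zeta\rfloor]\,d\zeta$ for any rule $x$ with values in $[0,n]$.

Values in these environments are widely dispersed, and some dispersion is necessary. If $\max_xs(x,1)\le H\max_xs(x,0)$, then \eqref{eq:single} gives $J\le s\le\Det\cdot\min\{H,1/(1-\theta)\}$. Integrating yields the familiar logarithmic bound $\Rel\le(1+\ln H)\Det$.

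\section{Concave virtual values}\label{sec:concave}

I now add the assumption under which \cite{toikka} irons and \cite{tokarski} derives his algorithm.

\begin{assumption}\label{ass:2}
$\X$ is an interval and $J(\cdot,\theta)$ is concave for every $\theta$.
\end{assumption}

\begin{theorem}\label{th:2}
Under Assumption \ref{ass:2},
\[
\Opt\le5\sqrt{\Det\cdot\Rel}.
\]
Over environments that satisfy Assumption \ref{ass:2} and have at most $m$ peaks, the supremum of $\Opt/\Det$ lies between $\sqrt m/46$ and $5\sqrt m$.
\end{theorem}

Under concavity, replacing each lottery by its mean raises virtual value. The difficulty is that the mean need not be monotone in the type. The proof shows that incentive compatibility limits how profitably it can oscillate.

\paragraph{Proof of Theorem \ref{th:2}.} I start with a reduction that does not use Assumption \ref{ass:2}. Give $\Delta(\X)$ the weak topology.

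\begin{lemma}\label{lem:menu}
Every mechanism earns weakly less than one in which each type gets a favorite option from a compact convex set $K$ that contains the null option and has only non-negative markups.
\end{lemma}

\begin{proof}
Let $K$ be the closed convex hull of the null option and the options with $p_\theta\ge0$. It is compact because $p_\theta\le\max s$. Utility is continuous and affine in the option, so a type with $p_\theta\ge0$ still finds its own option best in $K$. Give the other types a measurable selection of their favorites in $K$. This raises their markups.
\end{proof}

Fix such a mechanism and such a $K$. For $(\mu,p)\in K$, define the scaled utility
\[
V(\mu,p;\theta)=S(\mu,\theta)-(1-\theta)p .
\]
For a nonempty compact $M\subset K$, let $h_M(\theta)=\max_MV(\cdot\,;\theta)$. This function is Lipschitz and $h_M(1)=0$. At each interior point of differentiability,
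\begin{equation}\label{eq:env}
h_M'(\theta)=p-J(\mu,\theta)\qquad\text{for every maximizer }(\mu,p)\text{ of }V(\cdot\,;\theta)\text{ on }M,
\end{equation}
because $h_M-V(\mu,p;\cdot)$ is minimized at $\theta$.

\textbf{Upper bound.} Let $y(\theta)$ be the mean of $\mu_\theta$. By \eqref{eq:profit} and Jensen's inequality, profit is at most $F[y]$. The means of the lotteries in $K$ form an interval $[0,Y]$. For $x$ in this interval, define
\[
f(x,\theta)=\max\{V(\mu,p;\theta):(\mu,p)\in K,\ \mu\text{ has mean }x\}.
\]
Since $K$ is convex, $f(\cdot,\theta)$ is concave. It is maximized at $y(\theta)$, and $f(0,\theta)=f(x,1)=0$. For each $x$, the function $f(x,\cdot)$ is Lipschitz. By \eqref{eq:env}, $p\ge0$ and Jensen's inequality,
\begin{equation}\label{eq:fslope}
f_\theta(x,\theta)\ge-J(x,\theta)\qquad\text{for almost every }\theta .
\end{equation}

\emph{Step 1: truncation.} Fix $\epsilon>0$ and a relaxed solution $x_R$. For $k\ge1$, let
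\[
\tau_k=\inf\bigl\{\theta:\min\{y(\theta),x_R(\theta)\}\ge k\epsilon\bigr\},\qquad
z(\theta)=\epsilon\cdot\#\{k:\tau_k\le\theta\},
\]
with $\inf\emptyset=\infty$. Then $z$ is a non-decreasing step function with values in $[0,Y]$. If $z(0)>0$, regard this as a jump from $0$ at $\theta=0$. At every type in the set defining $\tau_k$, both $f(\cdot,\theta)$ and $J(\cdot,\theta)$ are non-decreasing on $[0,k\epsilon]$. Continuity in $\theta$ therefore gives:
\begin{equation}\label{eq:jump}
\text{if $z$ jumps at $\theta$, then $f(\cdot,\theta)$ and $J(\cdot,\theta)$ are non-decreasing on $[0,z(\theta)]$.}
\end{equation}
Now $F[z]$ is the sum over the jumps of $S(z(\theta),\theta)-S(z(\theta^-),\theta)$. These terms are non-negative by \eqref{eq:persist} and \eqref{eq:jump}. Since $|J|=2J^+-J$ and $\max_xJ(x,\theta)\ge0$, we obtain
\begin{equation}\label{eq:z}
F[z]\ge0,\qquad\int_0^1|J(z(\theta),\theta)|\,d\theta\le2\,\Rel .
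\end{equation}

Let $\hat y=\min\{y,z\}$. Then $\min\{y,x_R\}-\epsilon\le\hat y\le y$, so $\hat y$ is within $\epsilon$ of a point between $y$ and $x_R$. Moving toward $x_R$ weakly raises virtual value, as in \citet[Lemma 1]{tokarski}. By uniform continuity of $J$,
\begin{equation}\label{eq:trunc}
F[y]\le F[\hat y]+o(1)\qquad\text{as }\epsilon\to0 .
\end{equation}

\emph{Step 2: a moving grid.} Fix an integer $N\ge1$ and define the non-decreasing rules $z_i=iz/N$ for $i=0,\dots,N$. Let
\[
\Phi(\theta)=\sum_{i=0}^Nf(z_i(\theta),\theta)-\max_{0\le i\le N}f(z_i(\theta),\theta).
\]
A sum minus its largest term is non-decreasing in every term. So \eqref{eq:jump} implies that $\Phi(0)\ge0$ and that $\Phi$ can only jump upward. It is Lipschitz between jumps and $\Phi(1)=0$. Hence
\begin{equation}\label{eq:phi}
\int_0^1\Phi'(\theta)\,d\theta\le0 .
\end{equation}
The point $\hat y(\theta)$ maximizes the concave function $f(\cdot,\theta)$ on $[0,z(\theta)]$. The maximum over the grid is therefore attained at a grid point $\xi$ with $|\xi-\hat y(\theta)|\le z(\theta)/N$. For almost every $\theta$, the derivative of that maximum is $f_\theta(\xi,\theta)$, which cancels one term of the sum. Applying \eqref{eq:fslope} to the other terms gives
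\begin{equation}\label{eq:grid}
J(\xi,\theta)\le\Phi'(\theta)+\sum_{i=1}^NJ(z_i(\theta),\theta).
\end{equation}

\emph{Step 3: the rounding error.} Suppress $\theta$ and suppose $z>0$. The function $E(x)=J(x)-xJ(z)/z$ is concave on $[0,z]$ and vanishes at both ends. Thus $0\le E(x)\le E(x)+E(z-x)\le2E(z/2)$ there, and
\begin{equation}\label{eq:round}
J(\hat y)-J(\xi)\le\frac{|J(z)|}{N}+2J(z/2)-J(z).
\end{equation}
This also holds when $z=0$. Add \eqref{eq:grid} and \eqref{eq:round} and integrate. The rules $z_i$ and $z/2$ are non-decreasing, so each has value at most $\Det$. Using \eqref{eq:z} and \eqref{eq:phi},
\[
F[\hat y]\le(N+2)\,\Det+\frac{2\,\Rel}{N}.
\]
For any $r\ge1$, the integer $N=\lceil\sqrt r\,\rceil$ lies in $[\sqrt r,2\sqrt r]$. By convexity in $N$, it satisfies
\begin{equation}\label{eq:N}
N+\frac{2r}{N}\le3\sqrt r .
\end{equation}
Taking $r=\Rel/\Det$ gives $F[\hat y]\le(3\sqrt r+2)\Det\le5\sqrt{\Det\cdot\Rel}$. By \eqref{eq:trunc}, the same bound holds for $F[y]$, and hence for $\Opt$. Theorem \ref{th:1} then gives the factor $5\sqrt m$.

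\textbf{Lower bound.} I need many affine functions, each of which exceeds all its predecessors at some point, with those points lying along a short path. Only dimension $d=1$ is used here. The general case is used in Section \ref{sec:finite}.

\begin{lemma}\label{lem:path}
For all integers $d,T\ge1$ there is a sequence $(a^i,y^i,b^i)_{i=1}^I$ in $[0,2]^d\times[0,1]^d\times[-d,1]$ such that:
\begin{enumerate}
\item $b^i+y^i\cdot a^i\ge b^k+y^k\cdot a^i+1/T$ whenever $1\le k<i$.
\item $I/T\ge T^{1-2^{-d}}/4$.
\item $\sum_{i<I}\|a^{i+1}-a^i\|_1\le4dT$.
\end{enumerate}
If $d=1$, then also $I/T=\lfloor\sqrt T\rfloor$ and $(a^i)$ splits into $T$ consecutive non-decreasing blocks.
\end{lemma}

\begin{proof}
Put $T_0=T$. For $j=1,\dots,d$, let $N_j=\lfloor\sqrt{T_{j-1}}\rfloor$ and $T_j=T_{j-1}/N_j$. Then $1\le T_j\le2\sqrt{T_{j-1}}$, so $T_j\le4T^{2^{-j}}$ by induction. Moreover, $N_j^2\le T_{j-1}$ means that
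\begin{equation}\label{eq:sizes}
N_1\cdots N_{j-1}N_j^2\le T .
\end{equation}
Index the sequence by the integer vectors $\ell=(\ell_0,\dots,\ell_d)$ with $1\le\ell_0\le T$ and $1\le\ell_j\le N_j$ for $j\ge1$, in lexicographic order. Define
\[
a^\ell_j=\frac{2N_j\ell_j}{T},\qquad y^\ell_j=\frac{\ell_j}{N_j},\qquad
b^\ell=\frac1T\Bigl(\ell_0-\sum_{j=1}^d\ell_j^2\Bigr).
\]
These lie in the stated ranges by \eqref{eq:sizes}. If $\ell'$ precedes $\ell$, then $\ell'_0\le\ell_0$ and
\[
(b^\ell+y^\ell\cdot a^\ell)-(b^{\ell'}+y^{\ell'}\cdot a^\ell)
=\frac1T\Bigl(\ell_0-\ell_0'+\sum_{j=1}^d(\ell_j-\ell_j')^2\Bigr)\ge\frac1T .
\]
This is part 1. Part 2 follows from $I/T=N_1\cdots N_d=T/T_d$.

For part 3, coordinate $j$ of $a^\ell$ makes $TN_1\cdots N_{j-1}$ upward sweeps through an interval of length less than $2N_j^2/T$. It returns to the bottom between sweeps. By \eqref{eq:sizes}, its total variation is at most $4T$. When $d=1$, the $T$ sweeps are the required blocks.
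\end{proof}

Apply Lemma \ref{lem:path} with $d=1$ and $T=m$, and set
\[
R^i=(1+a^i,\ a^i),\qquad q^i=\bigl(\tfrac23,\tfrac13\bigr)+\tfrac19\bigl(b^i,\ y^i-b^i\bigr).
\]
Then $q^i_1\in[\frac59,\frac79]$ and $q^i_2\in[\frac29,\frac59]$, so $q^i\in Q$ and $q^i\cdot R^i\ge\frac59$. Since $(b,y-b)\cdot(1+a,a)=b+ya$, every gap is at least $1/(9m)$. Also $\sum_j\max_iR^i_j\le5$. So this is an $m$-sequence with score at least $\lfloor\sqrt m\rfloor/45$.

Use the concave case of Lemma \ref{lem:embed} and interpolate to $\X=[0,2]$. The supremum of $\Opt/\Det$ is then at least $\max\{1,\lfloor\sqrt m\rfloor/45\}\ge\sqrt m/46$. \qed

\section{Discrete allocations}\label{sec:finite}

The examples in Theorem \ref{th:1} use many allocations. I now drop Assumption \ref{ass:2} and fix their number.

\begin{theorem}\label{th:3}
Suppose $\X$ has $n$ nonzero elements, and let $\beta=2^{1-n}$. Then
\[
\Opt\le9n^2\,\Det^{\beta}\,\Rel^{1-\beta}.
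\]
Over such environments with at most $m$ peaks, the supremum of $\Opt/\Det$ lies between $m^{1-\beta}/(864n^4)$ and $9n^2m^{1-\beta}$. This remains true if $J(\cdot,\theta)$ is required to be quasi-concave.
\end{theorem}

Each additional allocation halves the distance between the exponent and one. In particular, $1+\lceil\log_2\log_2m\rceil$ nonzero allocations already allow a gain of order $m/(\log\log m)^4$ as $m$ grows. Since $\Rel\le m\,\Det$, the lower bounds also show that the weights on $\Rel$ in Theorems \ref{th:2} and \ref{th:3} cannot be reduced.

\paragraph{Proof of Theorem \ref{th:3}.} For the upper bound, I slice the menu repeatedly until each piece sells only one allocation with variable probability.

\textbf{Upper bound.} Fix a mechanism and a set $K$ as in Lemma \ref{lem:menu}, and keep the notation $V$ and $h_M$. Let $x_1,\dots,x_n$ be the nonzero allocations. Identify a lottery with the vector $\mu\in\mathbb R^n_+$ of their probabilities, so that $\sum_j\mu_j\le1$. Each $s(x_j,\cdot)$ is strictly increasing by Assumption \ref{ass:1}. Write $S(x_j,\theta)=A_j(\theta)+B_j(\theta)$, where
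\[
A_j(\theta)=(1-\theta)\max\{s(x_j,\theta),0\},\qquad B_j(\theta)=(1-\theta)\min\{s(x_j,\theta),0\}.
\]
Both are Lipschitz, and continuously differentiable except at one point at most. The function $B_j$ is non-decreasing. The function $A_j$ satisfies
\begin{equation}\label{eq:A}
0\le A_j\le\Det,\qquad A_j(1)=0,\qquad-A_j'(\theta)\le\max_xJ(x,\theta).
\end{equation}
Its total increase is thus at most its total decrease, which is at most $\Rel$. Hence
\begin{equation}\label{eq:length}
\int_0^1\|A'(\theta)\|_1\,d\theta\le2n\,\Rel .
\end{equation}

Define the adjusted markup $\pi(\mu,p;\theta)=p+\mu\cdot B'(\theta)$, and note that $\pi\ge p\ge0$ on $K$. Let $M\subset K$ be nonempty and compact. The types $\theta<1$ with $h_M(\theta)\ge0$ form an interval $[\theta_M,1)$, where $\theta_M=1$ if there are none. Among the maximizers of $V(\cdot\,;\theta)$ on $M$, pick one with the largest adjusted markup. Call its lottery $\mu^M(\theta)$ and its adjusted markup $\pi_M(\theta)$. Away from finitely many points, $\pi_M$ is upper semicontinuous, so we can define
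\[
\Gamma(M)=\int_{\theta_M}^1\pi_M(\theta)\,d\theta .
\]
Since $\theta_K=0$, the profit of the mechanism is at most $\Gamma(K)$. Equation \eqref{eq:env} now says that, for almost every $\theta$,
\begin{equation}\label{eq:env2}
\pi(\mu,p;\theta)=h_M'(\theta)-\mu\cdot A'(\theta)\qquad\text{for every maximizer }(\mu,p)\text{ of }V(\cdot\,;\theta)\text{ on }M .
\end{equation}
Call coordinate $j$ \emph{free} in $M$ if $\mu_j$ is not constant on $M$.

\begin{lemma}\label{lem:gamma}
For nonempty compact sets $M,\tilde M\subset K$:
\begin{enumerate}
\item $\Gamma(M\cup\tilde M)\le\Gamma(M)+\Gamma(\tilde M)$.
\item $\Gamma(M)\le\Rel$.
\item If $M$ has at most one free coordinate, then $\Gamma(M)\le\Det$.
\end{enumerate}
\end{lemma}

\begin{proof}
An option picked from the union by a type $\theta\in[\theta_{M\cup\tilde M},1)$ maximizes $V$ on one of the two sets, with $V\ge0$. As $\pi\ge0$, part 1 follows.

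Integrating \eqref{eq:env2} and using $h_M(\theta_M)\ge0=h_M(1)$ gives
\[
\Gamma(M)\le-\sum_j\int_{\theta_M}^1\mu^M_j(\theta)A_j'(\theta)\,d\theta .
\]
Part 2 now follows from \eqref{eq:A}. For part 3, add the optimality conditions of two types $\theta<\sigma<1$:
\[
\sum_j\bigl(\mu^M_j(\sigma)-\mu^M_j(\theta)\bigr)\bigl(s(x_j,\sigma)-s(x_j,\theta)\bigr)\ge0 .
\]
At most one term is nonzero, so every coordinate of $\mu^M$ is non-decreasing. Integration by parts and \eqref{eq:A} then give $-\int_{\theta_M}^1\mu^M_jA_j'\,d\theta\le\mu_j^M(1^-)\,\Det$. Finally, $\sum_j\mu^M_j(1^-)\le1$.
\end{proof}

\begin{lemma}\label{lem:slice}
Let $M\subset K$ be nonempty, compact and convex, with at most $d\ge1$ free coordinates. For every integer $N\ge1$ there is a nonempty $\tilde M\subset M$ that is a union of at most $nN$ compact convex sets, each with at most $d-1$ free coordinates, such that
\[
\Gamma(M)\le\Gamma(\tilde M)+\frac{2n\,\Rel}{N}.
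\]
\end{lemma}

\begin{proof}
Let $\tilde M$ consist of one maximizer of $V(\cdot\,;\theta_M)$ on $M$, together with the slices $M\cap\{\mu_j=i/N\}$ for all free $j$ and $i=1,\dots,N-1$. There are at most $1+n(N-1)\le nN$ pieces. The added maximizer ensures that $\theta_{\tilde M}=\theta_M$ and $h_{\tilde M}(\theta_M)=h_M(\theta_M)$.

Fix $\theta$ and let $(\mu,p)$ be the option picked from $M$. Join it by a segment to any maximizer on $\tilde M$, and let $(\tilde\mu,\tilde p)$ be the first point of this segment that belongs to $\tilde M$. The function $V$ is affine and weakly falls along the segment, so $(\tilde\mu,\tilde p)$ also maximizes $V$ on $\tilde M$. Moreover, $\|\mu-\tilde\mu\|_\infty\le1/N$. Otherwise the segment, which lies in $M$, would have crossed a slice earlier.

Applying \eqref{eq:env2} to both sets gives, for almost every $\theta$,
\[
\pi_M(\theta)-\pi_{\tilde M}(\theta)\le\pi(\mu,p;\theta)-\pi(\tilde\mu,\tilde p;\theta)
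\le h_M'(\theta)-h_{\tilde M}'(\theta)+\frac{\|A'(\theta)\|_1}{N}.
\]
Integrate over $[\theta_M,1]$. The functions $h_M$ and $h_{\tilde M}$ agree at both endpoints, so \eqref{eq:length} gives the claim.
\end{proof}

Let $\gamma_d$ be the supremum of $\Gamma(M)/\Rel$ over nonempty compact convex $M\subset K$ with at most $d$ free coordinates. Lemmas \ref{lem:gamma} and \ref{lem:slice} give $\gamma_d\le1$, $\gamma_1\le\Det/\Rel$ and
\[
\gamma_d\le nN\gamma_{d-1}+\frac{2n}{N}\qquad\text{for every integer }N\ge1 .
\]
Use \eqref{eq:N} with $r=1/\gamma_{d-1}$, or let $N\to\infty$ if $\gamma_{d-1}=0$. This yields $\gamma_d\le3n\sqrt{\gamma_{d-1}}$. By induction,
\[
\gamma_d\le9n^2\,(\Det/\Rel)^{2^{1-d}}.
\]
Profit is at most $\Gamma(K)\le\gamma_n\Rel$, which proves the inequality in the theorem. Theorem \ref{th:1} then gives the factor $9n^2m^{1-\beta}$.

\textbf{Lower bound.} The claimed bound is less than one if $n=1$ or $m<4n$, so assume otherwise. Apply Lemma \ref{lem:path} with $d=n-1$ and $T=\lfloor m/(4n)\rfloor\ge m/(8n)$. I first rescale its path so that it splits into few monotone blocks. Let $L_i=\sum_{k<i}\|a^{k+1}-a^k\|_1$ and define
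\[
R^i=\exp(L_i-\lfloor L_i\rfloor)\,\bigl(1,\ 1+a^i_1,\ \dots,\ 1+a^i_d\bigr).
\]
Group the indices by the value of $\lfloor L_i\rfloor$. There are at most $4dT+1\le m$ blocks. Between consecutive indices in a block, the logarithm of the scalar factor rises by $\|a^{i+1}-a^i\|_1$, while each $\log(1+a^i_j)$ falls by no more than that. So $R^i$ is non-decreasing along each block. Its coordinates lie in $[1,9]$.

Next, let $\bar q_j=1-j/(n+1)$ and $\kappa=1/(3n^2)$, and define
\[
q^i=\bar q+\kappa\Bigl(b^i-\sum_{j=1}^dy^i_j,\ y^i_1,\ \dots,\ y^i_d\Bigr).
\]
The first entry in parentheses lies in $[-2d,1]$ and the others lie in $[0,1]$. Since $\kappa(2d+1)\le1/(n+1)$, we have $q^i\in Q$. Also $q^i\cdot R^i\ge q^i_n\ge1/(n+1)\ge\kappa/T$. For $1\le k<i$, Lemma \ref{lem:path} gives
\[
(q^i-q^k)\cdot R^i=\kappa\exp(L_i-\lfloor L_i\rfloor)\bigl[b^i-b^k+(y^i-y^k)\cdot a^i\bigr]\ge\frac\kappa T .
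\]
So this is an $m$-sequence, with score at least
\[
\frac{\kappa I/T}{9n}\ge\frac{T^{1-\beta}}{108n^3}\ge\frac{m^{1-\beta}}{864n^4}.
\]
Lemma \ref{lem:embed} turns it into environments with quasi-concave virtual values, which completes the proof. \qed

\end{document}
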